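# Products of Bregman f-Projection Operators in Finite Dimensions with Applications to Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a strongly coercive Legendre function on a space of finite dimension $n\ge2$. We ask which mappings are locally uniform limits of finite products of Bregman $f$-projections when $g$ is fixed and $f$ and $C$ vary. In the coordinates given by $\nabla g$, every such mapping is a limit of diffeomorphisms with Jacobian in $(0,1]$. We prove that the converse holds if and only if the increments of $\nabla g^*$ over arbitrarily long segments can be arbitrarily close to orthogonal to those segments. This is the case for the entropy and for the squared $\ell_s^n$ norm, $1<s<\infty$, $s\ne2$. When the condition fails, the only volume-preserving homeomorphisms among the limits are the translations. The same condition decides whether the solution operators of all Bregman-regularized monotone variational inequalities are such limits.

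## 1. Introduction

Projection and proximal methods compose simple operators, so their behavior depends on which properties survive composition. Let $E$ be a real normed space of dimension $n$, where $2\le n<\infty$. We fix coordinates in $E$ and dual coordinates in $E^*$. We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $\operatorname{vol}$ for Lebesgue measure. Smooth means $C^\infty$. Homeomorphisms are onto, and diffeomorphisms are smooth and onto.

Throughout, $g:E\to\mathbb R\cup\{+\infty\}$ is a *strongly coercive Legendre function*. Equivalently, $g$ is proper, convex, and lower semicontinuous, and $h:=g^*$ is finite, strictly convex, and differentiable on $E^*$. Then $\nabla g$ is a homeomorphism of $U:=\operatorname{int}\operatorname{dom}g$ onto $E^*$, with inverse $F:=\nabla h$; see [13, Section 26]. This class contains the strongly coercive Bregman functions on $E$ used by Pang, Naraghirad, and Wen [1]. It also contains the entropy $\sum_i(x_i\log x_i-x_i)$.

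**Definition 1** (see [1] for $U=E$). Let $C\subset E$ be closed and convex, and let $f$ be proper, convex, and lower semicontinuous. Call $(C,f)$ *admissible* if $C\cap\operatorname{dom}f\cap U\neq\emptyset$. For such a pair, the *Bregman $f$-projection* of $p\in E^*$ is

$$\operatorname{Proj}_C^{f,g}(p)=\operatorname*{argmin}_{x\in C}\{g(x)-\langle x,p\rangle+g^*(p)+f(x)\}.\tag{1}$$

For $g=\|\cdot\|^2$, this is the generalized $f$-projection of Wu and Huang [2], up to normalization. The homeomorphism $\nabla g$ conjugates the self-mapping $\operatorname{Proj}_C^{f,g}\circ\nabla g$ of $U$ to

$$Q_{C,f}=\nabla g\circ\operatorname{Proj}_C^{f,g}:E^*\to E^*.\tag{2}$$

We work with the latter form.

**Definition 2.** Let $\mathcal S_g$ be the set of locally uniform limits of finite products of the mappings (2), with $g$ fixed and the admissible pairs varying. Let $\mathcal V$ be the set of locally uniform limits of diffeomorphisms $\Phi$ of $E^*$ with $0<\det D\Phi\le1$. Put

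$$\delta(g)=\lim_{r\to\infty}\ \inf_{|p-q|\ge r}\frac{\langle F(p)-F(q),p-q\rangle}{|F(p)-F(q)|\,|p-q|}.\tag{3}$$

Both $\mathcal S_g$ and $\mathcal V$ are closed under composition. Whether $\delta(g)$ vanishes does not depend on the coordinates.

A single $f$-projection is monotone [1, Theorem 10], but monotonicity is not preserved by composition. For $g=|\cdot|^2/2$, all products are nonexpansive by Moreau's theorem [3]. For nonquadratic $g$, Vansover-Hager et al. [4] recently showed that mirror descent on a smooth convex objective can amplify perturbations exponentially. This raises a question: *what restricts a product of Bregman $f$-projections?*

In this paper, we show that $\mathcal S_g\subset\mathcal V$ and that exactly one of the following alternatives holds.

(i) If $\delta(g)=0$, then $\mathcal S_g=\mathcal V$. Orientation and volume are then the only restrictions on a diffeomorphism in $\mathcal S_g$ (Theorem 10).

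(ii) If $\delta(g)>0$, then every volume-preserving homeomorphism in $\mathcal S_g$ is a translation, and a linear stability estimate holds (Theorem 12).

We then characterize the functions $g$ for which the solution operators of regularized monotone variational inequalities all lie in $\mathcal S_g$ (Theorem 14). We know of no earlier determination of $\mathcal S_g$ for any $g$ in dimension at least two.

Several ideas come from elsewhere. Volume in dual coordinates is used for learning in games in [7], and as an obstruction to approximation by flows in [5]. The condition $\delta(g)>0$ is a large-scale form of the $\delta$-monotonicity studied by Kovalev [8] and by Kovalev and Maldonado [9]. Enlarging a cone of vector fields by reversible flows is the saturation method of Jurdjevic and Kupka [10]. For building volume-preserving mappings from shears and planar Hamiltonian fields, see Andersén [11] and Feng and Shang [12].

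## 2. Properties of Bregman Functions and Bregman Resolvents

Translating $g$, $f$, and $C$ together does not change (2) or (3). In the proofs we may therefore assume that $F(0)=0$, so that $h$ has bounded sublevel sets. We write

$$D_h(p,q)=h(p)-h(q)-\langle F(q),p-q\rangle.$$

A *mollification* is a convolution with an even, smooth, compactly supported probability density.

Let $\iota_C$ be the indicator function of $C$. If $(C,f)$ is admissible, then $M=\partial(f+\iota_C)$ is maximal monotone and its domain meets $U$. By the subdifferential sum rule, $q=Q_{C,f}\,p$ is equivalent to

$$p-q\in M(F(q)).\tag{4}$$

For general $M$, this inclusion defines the Bregman resolvent [14] in dual coordinates.

**Lemma 3.** *Let $M:E\to2^{E^*}$ be maximal monotone with $\operatorname{dom}M\cap U\ne\emptyset$. Then (4) has a unique solution $q=Q_Mp$ for each $p$. The mapping $Q_M$ is a locally uniform limit of inverses of diffeomorphisms $I+W_j$ with Jacobian at least $1$. Here $W_j=M_j\circ\nabla h_j$, where $M_j$ is smooth and monotone and $h_j$ is a mollification of $h$.*

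*If $M$ is a subdifferential, then $M_j$ can be taken to be the gradient of a smooth convex function, and*

$$\det(I+DW_j)-1\ \ge\ \operatorname{div}W_j\ \ge\ 0.\tag{5}$$

*Proof.* Uniqueness follows from the monotonicity of $M$ and the strict monotonicity of $F$.

Choose mollifications $h_j$ converging to $h$ in $C^1$ on compact sets. By Jensen's inequality, $h_j\ge h$. The Yosida approximation of $M$ with parameter $1/j$ is monotone and Lipschitz, and it is a gradient if $M$ is a subdifferential [15]. Let $M_j$ be a mollification of it with uniform error at most $1/j$. Then

$$M_j(x+b/j)\to b\quad\text{whenever }b\in Mx.\tag{6}$$

We have $DW_j=PH$, where $P+P^T\ge0$ and $H=H^T\ge0$. This matrix has the same eigenvalues as $H^{1/2}PH^{1/2}$. Their real parts are nonnegative, so $\det(I+DW_j)\ge1$. If $P$ is symmetric, they are real, and (5) follows.

Fix $x\in U$ and $b\in Mx$, and put $x_j=x+b/j$ and $b_j=M_jx_j$. If $p=q+W_j(q)$, then

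$$\langle\nabla h_j(q)-x_j,\,p-b_j-q\rangle\ge0.$$

Hence the convex function $h_j-\langle x_j,\cdot\rangle$ is no larger at $q$ than at $p-b_j$. Since $g$ is bounded near $x$, these functions have a common lower bound $\varepsilon|\cdot|-c$ with $\varepsilon>0$ for large $j$. Thus $q$ stays bounded when $p$ does, uniformly for large $j$. In particular, $I+W_j$ is a proper local diffeomorphism of $\mathbb R^n$, and so it is a diffeomorphism.

Finally, let $p_j\to p$. The points $(I+W_j)^{-1}p_j$ are bounded. If $q$ is a cluster point, then (6) shows that $(F(q),p-q)$ is monotonically related to the graph of $M$. Maximality gives (4). This proves existence and, by uniqueness, locally uniform convergence. □

**Lemma 4.** *Let homeomorphisms $T_j$ of $E^*$ converge locally uniformly to a homeomorphism $\Phi$. Then $T_j^{-1}\to\Phi^{-1}$ pointwise, and $\limsup_j\operatorname{vol}T_j^{-1}(B)\le\operatorname{vol}\Phi^{-1}(B)$ for every closed ball $B$.*

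*Proof.* Let $O$ be a bounded open set containing $\Phi^{-1}(B)$. For large $j$, the connected set $T_j^{-1}(B)$ misses $\partial O$ and contains the preimage under $\Phi$ of the center of $B$. It therefore lies in $O$. Both assertions follow. □

The inequality $\delta(g)>0$ means that there are $\delta\in(0,1]$ and $r_0>0$ with

$$\langle F(p)-F(q),p-q\rangle\ge\delta\,|F(p)-F(q)|\,|p-q|\quad\text{whenever }|p-q|\ge r_0.\tag{7}$$

For fixed $p-q$, this confines $F(p)-F(q)$ to a closed convex cone. Hence (7) passes to every mollification of $h$ with the same constants. The next lemma adapts the roundness and quasisymmetry estimates of [8, 9] to large scales.

**Lemma 5.** *Assume (7), and put $\kappa=e^{\pi/\delta}$. The following assertions hold for $h$ and for each of its mollifications.*

(1) *If $|p-q|\ge r_0$ and the unit vector $e$ is within $\delta/2$ of $(p-q)/|p-q|$, then $\langle F(p)-F(q),e\rangle\ge\frac\delta2|F(p)-F(q)|$.*

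(2) *If $\rho\ge r_0$ and $|p-q|\ge\kappa\rho$, then $\max_{B(q,\rho)}D_h(\cdot,q)\le D_h(p,q)$.*

(3) *If $|p-q|\ge\kappa r_0$ and $|q'-q|\le|p-q|/(2\kappa)$, then $|F(q')-F(q)|\le2\kappa|F(p)-F(q)|$.*

*Proof.* Assertion (1) is immediate. Put $u=D_h(\cdot,q)$. At distance at least $r_0$ from $q$, the radial derivative of $u$ is at least $\delta|\nabla u|$. Hence $u$ is nondecreasing along each spiral $q+\rho e^{\tau/\delta}\omega(\tau)$, $\tau\ge0$, where $\omega$ is a unit-speed curve on the unit sphere. Since $n\ge2$, every point of $\partial B(q,\rho)$ is joined to $p$ by such a spiral with $\tau\le\pi$, followed by an outward radial segment. This proves (2).

For (3), take $\rho=|p-q|/\kappa$. Since $u$ is convex and nonnegative and $u(q)=0$,

$$\tfrac\rho2|\nabla u(q')|\le\max_{B(q,\rho)}u\le u(p)\le|p-q|\,|\nabla u(p)|.\qquad\square$$

## 3. Properties of Products of Bregman f-Projection Operators

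**Theorem 6.** *We have $\mathcal S_g\subset\mathcal V$. A diffeomorphism $\Phi$ belongs to $\mathcal V$ if and only if $0<\det D\Phi\le1$.*

*Proof.* The inclusion follows from Lemma 3. If a diffeomorphism $\Phi$ belongs to $\mathcal V$, then Lemma 4 gives $\operatorname{vol}\Phi^{-1}(B)\ge\operatorname{vol}B$ for every ball, so $|\det D\Phi|\le1$. The determinant is positive by the stability of the Brouwer degree. The converse holds by definition. □

To obtain the reverse inclusion, we study the directions in which $\mathcal S_g$ leaves the identity. Let $\mathcal W_0$ consist of the continuous vector fields $V$ on $E^*$ such that, for every compact set $K$,

$$\inf_{S\in\mathcal S_g}\ \sup_{p\in K}|Sp-p-\tau V(p)|=o(\tau)\quad\text{as }\tau\downarrow0.\tag{8}$$

Let $\mathcal W$ be the weak closure of $\mathcal W_0$ in the space of vector-valued distributions, and let $\mathcal G=\mathcal W\cap(-\mathcal W)$. Call a diffeomorphism $\Theta$ *reversible* if $\Theta,\Theta^{-1}\in\mathcal S_g$, and write $\Theta^*V=(D\Theta)^{-1}(V\circ\Theta)$. Translations are reversible, as one sees by taking $C=E$ and $f$ linear.

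**Lemma 7.** *The following assertions hold.*

(1) *$\mathcal W$ is a closed convex cone and $\mathcal G$ is a closed linear space. Both contain the constant fields and are invariant under $\Theta^*$ for reversible $\Theta$.*

(2) *If $f$ is convex and $C^1$ with bounded gradient, then $-\nabla f\circ F\in\mathcal W$. Moreover, $-\mathbf 1_{\{\partial_wh>0\}}\,w\in\mathcal W$ for every $w\in E^*$.*

(3) *Let $(\Phi_t)_{0\le t\le1}$ be a smooth family of diffeomorphisms with $\Phi_0=I$. If all its velocity fields $V_t=\dot\Phi_t\circ\Phi_t^{-1}$ lie in $\mathcal W$, then $\Phi_1\in\mathcal S_g$.*

*Proof.* (1) Composing the mappings in (8) adds their fields. Conjugating them by $\Theta$ replaces $V$ by $\Theta^*V$. Thus $\mathcal W_0$ is an invariant convex cone containing the constants, and these properties pass to its closure.

(2) The point $q=Q_{E,\tau f}\,p$ satisfies $q=p-\tau\nabla f(F(q))$. Hence $q=p-\tau\nabla f(F(p))+o(\tau)$ locally uniformly. For the second assertion, take $f(x)=\psi_k(\langle x,w\rangle)$ with $\psi_k'(s)=\min\{1,\max\{0,ks\}\}$, and let $k\to\infty$.

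(3) We first show that every continuous $V\in\mathcal W$ lies in $\mathcal W_0$. The cone $\mathcal W_0$ is closed under locally uniform convergence. If $V\notin\mathcal W_0$, the Hahn–Banach theorem gives a compactly supported vector measure that is nonpositive on $\mathcal W_0$ and positive on $V$. By translation invariance, a sufficiently fine mollification of this measure has the same properties. This contradicts $V\in\mathcal W$.

Now fix a compact set $K$ and a ball $B$ containing a neighborhood of all the sets $\Phi_t(K)$. Let $\varepsilon>0$. The fields $V_t|_B$ form a compact family in the uniform norm. So, for all small $\tau$ and all $t$, some $S\in\mathcal S_g$ satisfies $|S-I-\tau V_t|\le\varepsilon\tau$ on $B$. Take $\tau=1/N$ and compose these mappings for $t=0,\tau,\dots,1-\tau$. The Gronwall estimate for Euler's method shows that the product is within $O(\varepsilon+\tau)$ of $\Phi_1$ on $K$. □

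By (1), we may integrate translates of a field in $\mathcal W$ against a nonnegative test function and remain in $\mathcal W$. For fields in $\mathcal G$, the test function may change sign.

**Lemma 8.** *If $\delta(g)=0$, then there are a nonzero linear functional $\ell$ on $E^*$ and a nonzero vector $e\in\ker\ell$ such that the field $p\mapsto\ell(p)e$ lies in $\mathcal G$.*

*Proof.* The proof has three steps.

*Step 1. We rescale $h$ near long segments.* Choose segments $[a_j,b_j]$ with midpoints $m_j$, lengths $2l_j\to\infty$, and unit directions $e_j$, such that

$$\varepsilon_j:=\langle\nu_j,e_j\rangle\to0,\qquad\text{where }\xi_j=F(b_j)-F(a_j),\quad\nu_j=\xi_j/|\xi_j|.$$

We may assume that $e_j\to e$ and $\nu_j\to\nu$. Put

$$R_j=\min\{l_j^{1/2},\varepsilon_j^{-1/2}\},\qquad r_j=l_j/R_j,\qquad\eta_j=2R_j\varepsilon_j.$$

Then $R_j\to\infty$, $r_j\to\infty$, and $\eta_j\to0$. The strictly convex functions

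$$u_j(p)=\frac{D_h(m_j+r_jp,\,a_j)}{r_j|\xi_j|}\ge0$$

satisfy $u_j(-R_je_j)=0$ and $\nabla u_j(R_je_j)=\nu_j$. Consequently, $u_j(\pm R_je_j)\le\eta_j$ and $u_j(p)\ge\langle\nu_j,p\rangle-\eta_j$. The gradient inequality at $p$, evaluated at $\pm R_je_j$, gives

$$R_j|\langle\nabla u_j(p),e_j\rangle|+u_j(p)\le\langle\nabla u_j(p),p\rangle+\eta_j.\tag{9}$$

Let $\varphi(x)=\sqrt{1+|x|^2}$ and $\theta_j=\nabla\varphi\circ\nabla u_j$. Since $|\theta_j|\le1$, we may assume that $\theta_j\to\theta$ weak* in $L^\infty$.

*Step 2. We show that $\theta$ is not constant.* By (9), $\langle\theta(p),p\rangle\ge0$ almost everywhere. It therefore suffices to show that $\theta\ne0$.

On $B=B(3\nu,1)$ and for large $j$, we have $\langle\nabla u_j(p),p\rangle\ge\langle\nu_j,p\rangle-2\eta_j\ge1$. Thus $|\nabla u_j|\ge1/4$ and $|\theta_j|\ge1/5$ on $B$.

Choose $s_j$ so that the convex set $K_j=B\cap\{u_j\le s_j\}$ has half the volume of $B$. By Blaschke's selection theorem, we may assume that $K_j$ converges in the Hausdorff metric to a convex body $K$ of the same volume. Some fixed ball $B(z,r)$ then lies in $K_j$ for all large $j$. For $p\in B\setminus K_j$ and $q\in K_j$, convexity gives $\langle\nabla u_j(p),q-p\rangle\le0$. Hence

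$$\langle\theta_j(p),p-z\rangle\ge r|\theta_j(p)|\ge r/5.$$

It follows that $\langle\theta(p),p-z\rangle\ge r/5$ almost everywhere on $B\setminus K$.

*Step 3. We extract a linear field.* Fix $w\in E$, and put

$$L_jx=x+\langle x,e_j\rangle w,\qquad f_j(x)=|\xi_j|\,\varphi\!\left(\frac{L_j(x-F(a_j))}{|\xi_j|}\right).$$

The fields $V_j=-\nabla f_j\circ F$ lie in $\mathcal W$ and are uniformly bounded. Their rescalings are

$$\widetilde V_j(p):=V_j(m_j+r_jp)=-L_j^T\nabla\varphi(L_j\nabla u_j(p)).$$

For $x=\nabla u_j(p)$, inequality (9) gives $|L_jx-x|/\varphi(x)\to0$ locally uniformly in $p$. Also $|\nabla\varphi(x)-\nabla\varphi(y)|\le2|x-y|/\varphi(x)$ for all $x,y$. Therefore $\widetilde V_j\to-\theta-\langle\theta,w\rangle e$ in distributions.

By Step 2, there is a test function $\chi\ge0$, independent of $w$, with $N:=D(\theta*\chi)(0)\ne0$. Put $Z_j=\widetilde V_j*\chi$. The field

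$$p\mapsto r_j\big(Z_j(p/r_j)-Z_j(0)\big)$$

is a constant plus a nonnegative superposition of translates of $V_j$, so it lies in $\mathcal W$. The second derivatives of $Z_j$ are uniformly bounded. Letting $j\to\infty$, we find that $p\mapsto-Np-\langle Np,w\rangle e$ lies in $\mathcal W$.

Replace $w$ by $\pm\lambda w$, divide by $\lambda$, and let $\lambda\to\infty$. This gives $\ell e\in\mathcal G$ for $\ell=\langle N\cdot,w\rangle$, and $\ell\ne0$ for a suitable $w$. By Lemma 7(3), the flow of $\ell e$ lies in $\mathcal S_g$ for all real times $t$. Its Jacobian is $\exp(t\ell(e))$, so Theorem 6 forces $\ell(e)=0$. □

Lemma 8 supplies a shear in only one direction. The next lemma produces the other directions. We use the shear to stretch a bounded set into a long thin one, cut across it with an $f$-projection, and then undo the stretching.

**Lemma 9.** *Let $\ell$ be a linear functional, and let $v,w\in E^*$ satisfy $\ell(v)=1$, $\ell(w)=0$, and $w\ne0$. Suppose that $\ell w\in\mathcal G$. Then:*

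(1) *$\phi(\ell)z\in\mathcal G$ for every $z\in\ker\ell$ and every smooth $\phi:\mathbb R\to\mathbb R$;*

(2) *there is a smooth function $a$ on $E^*$ with $\partial_va=0$, $\partial_wa=1$, and $av\in\mathcal G$.*

*Proof.* Choose a basis with $e_1=v$, $e_n=w$, and $\ell(p)=p_1$, and use its Euclidean structure. Write $p=(p',p_n)=(p_1,p'',p_n)$, where $p''$ is absent if $n=2$. Let $\gamma(p')$ be the unique minimizer of $h(p',\cdot)$. Then $\gamma$ is continuous, and $\partial_nh(p)$ has the sign of $p_n-\gamma(p')$.

For fixed $z\in E^*$ and $t>0$, let $\sigma_t$ be the indicator of the set $\{\langle F,te_n+z\rangle>0\}$, with values $0$ and $1$. By Lemma 7(2),

$$V_{t,z}:=-\sigma_t\,(te_n+z)\in\mathcal W.$$

*Step 1. We locate the cut.* Given $r,\varepsilon>0$, we claim that, for all large $t$,

$$\sigma_t(p)=\mathbf 1_{\{p_n>\gamma(p')\}}\quad\text{if }|p'|\le r,\ |p_n|\le rt,\ |p_n-\gamma(p')|\ge\varepsilon.\tag{10}$$

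Choose $s_0$ so that $h(p)>\max_{B(0,r+r|z|)}h$ whenever $|p_n|\ge s_0$. At such points, convexity gives $\langle F(p),p\rangle>(r+r|z|)|F(p)|$. If also $|p'|\le r$ and $|p_n|\le rt$, then

$$t|\partial_nh(p)|>|z|\,|F(p)|.$$

The remaining points in (10) lie in a fixed compact set on which $\partial_nh$ does not vanish. The same inequality therefore holds there for large $t$. This proves (10).

*Step 2. We conjugate by a large shear.* The mappings $\Theta_t(p)=p+tp_1e_n$ are reversible by Lemma 7(3). Hence

$$\Theta_t^*V_{t,z}=-(\sigma_t\circ\Theta_t)\big(z+t(1-z_1)e_n\big)\in\mathcal W.\tag{11}$$

Let $Y=\mathbf 1_{\{p_1>0\}}$. Taking $z=0$, dividing by $t$, and letting $t\to\infty$ gives $-Ye_n\in\mathcal W$. Using $\Theta_{-t}$ instead gives $-(1-Y)e_n\in\mathcal W$. Thus $Ye_n\in\mathcal G$.

Now let $z$ be arbitrary, and put $\zeta(p)=p_n-\gamma(0,p'')$. Fix a bounded set and $\varepsilon>0$. On this set, (10) shows that $\sigma_t\circ\Theta_t=Y$ outside a slab $|p_1|\le c/t$. Inside the slab, $|\gamma(p')-\gamma(0,p'')|\le\varepsilon$ for large $t$. Therefore $\sigma_t\circ\Theta_t=\mathbf 1_{\{tp_1+\zeta>0\}}$, except possibly where $|tp_1+\zeta|\le2\varepsilon$. The exceptional set has width $4\varepsilon/t$ in $p_1$. Since $\varepsilon$ is arbitrary, integration in $p_1$ gives

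$$t(\sigma_t\circ\Theta_t-Y)\to\zeta\,\partial_1Y\quad\text{in distributions}.$$

Here $\partial_1Y$ is Lebesgue measure on the hyperplane $p_1=0$.

Add $t(1-z_1)Ye_n\in\mathcal G$ to (11), and let $t\to\infty$. We obtain

$$-Yz-(1-z_1)\,\zeta\,(\partial_1Y)\,e_n\in\mathcal W\quad\text{for every }z.$$

Replacing $z$ by $\pm\lambda z$, dividing by $\lambda$, and letting $\lambda\to\infty$ gives $Yz-z_1\zeta(\partial_1Y)e_n\in\mathcal G$. Integrate the translates of this field in the direction $e_1$ against $\phi'$. Since $\zeta$ does not depend on $p_1$,

$$\phi(p_1)z-z_1\phi'(p_1)\,\zeta\,e_n\in\mathcal G.\tag{12}$$

This holds first for test functions $\phi$ and then, by cutting off, for all smooth $\phi$. The case $z_1=0$ proves (1).

*Step 3. We conjugate by a squeeze.* Take $z=e_1$ and $\phi(s)=s$ in (12), and mollify in $p''$. This gives $p_1e_1-ae_n\in\mathcal G$, where $a(p)=p_n-\bar\gamma(p'')$ and $\bar\gamma$ is smooth. The flow of this field consists of the reversible mappings

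$$\Sigma_t(p)=\big(p_1/t,\ p'',\ \bar\gamma(p'')+ta(p)\big),\qquad t>0.$$

By (10), as $t\to\infty$,

$$t^{-1}\Sigma_t^*V_{t,\pm e_1}=-(\sigma_t\circ\Sigma_t)(t^{-1}e_n\pm e_1)\to\mp\mathbf 1_{\{a>0\}}e_1$$

boundedly and almost everywhere. Hence $\mathbf 1_{\{a>0\}}e_1\in\mathcal G$. Integrating translates in the direction $e_n$ gives $\phi(a)e_1\in\mathcal G$ for every smooth $\phi$. This proves (2). □

**Theorem 10.** *Let $2\le n<\infty$, and let $g$ be a strongly coercive Legendre function with $\delta(g)=0$. Then $\mathcal S_g=\mathcal V$.*

*Proof.* By Theorem 6, it suffices to show that $\mathcal S_g$ contains every diffeomorphism with Jacobian in $(0,1]$.

*Step 1. Every smooth divergence-free field lies in $\mathcal G$.* Take $\ell$ from Lemma 8, and fix $v$ with $\ell(v)=1$. Let $\mathcal F$ be the linear space of smooth functions $a$ with $\partial_va=0$ and $av\in\mathcal G$. By Lemma 9(1), $\phi(\ell)w\in\mathcal G$ for all $w\in\ker\ell$ and all smooth $\phi$. So Lemma 9(2) applies to every nonzero $w\in\ker\ell$. Consequently, $\ell$ and $\mathcal F$ together separate the points of $E^*$.

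For $w\in\ker\ell$ and a function $H$, put

$$X_wH=(\partial_vH)w-(\partial_wH)v.$$

If $a\in\mathcal F$, then $\Theta=I+av$ is reversible, and

$$\Theta^*\big(\phi'(\ell)w\big)=\phi'(\ell+a)\big(w-(\partial_wa)v\big)=X_w\big(\phi(\ell+a)\big).$$

Thus $X_w\exp(k\ell+a)\in\mathcal G$ for all $a\in\mathcal F$ and real $k\ne0$. By closedness, this also holds for $k=0$. These exponentials span an algebra that contains $1$ and separates points. The Stone–Weierstrass theorem and the closedness of $\mathcal G$ in distributions give $X_wH\in\mathcal G$ for every smooth $H$.

Choose a basis with $e_1=v$ and $e_2,\dots,e_n\in\ker\ell$. Given a smooth divergence-free field $V$, put $H_k=\int_0^{p_1}V_k\,dp_1$. Then $V-\sum_{k\ge2}X_{e_k}H_k=be_1$ with $\partial_1b=0$. Since $be_1=X_{e_2}\big(-\int_0^{p_2}b\,dp_2\big)$, we obtain $V\in\mathcal G$.

*Step 2. Every diffeomorphism with Jacobian $1$ is reversible.* An orientation-preserving diffeomorphism $\Theta$ is joined to the linear mapping $D\Theta(0)$ by the smooth family

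$$p\mapsto t\Theta(0)+\frac{\Theta(tp)-\Theta(0)}t.$$

It is then joined to $I$ through matrices of positive determinant. If $\det D\Theta=1$, the whole path can be chosen with Jacobian $1$, because $SL_n(\mathbb R)$ is connected. Its velocity fields are then divergence-free. Step 1 and Lemma 7(3) give $\Theta\in\mathcal S_g$, and the same argument applies to $\Theta^{-1}$.

*Step 3. If $\phi:E^*\to\mathbb R$ is smooth and $\partial_n\phi\le0$, then $\phi e_n\in\mathcal W$.* With $\gamma$ as in the proof of Lemma 9, we have $-\mathbf 1_{\{p_n>\gamma(p')\}}e_n\in\mathcal W$. Pull this field back by $p\mapsto p+\gamma_j(p')e_n$, where $\gamma_j$ is smooth and tends to $\gamma$ locally uniformly. In the limit, $-\mathbf 1_{\{p_n>0\}}e_n\in\mathcal W$.

For a smooth function $b(p')$ with $\inf b>0$, the mapping

$$p\mapsto\Big(\int_0^{p_1}b(s,p'')\,ds,\ p'',\ \frac{p_n}{b(p')}\Big)$$

is a diffeomorphism with Jacobian $1$. Pulling back by it gives $-b(p')\mathbf 1_{\{p_n>0\}}e_n\in\mathcal W$. By translations and limits, $-b(p')\mathbf 1_{\{p_n>s\}}e_n\in\mathcal W$ for all $s$ and all smooth $b\ge0$. For $|p_n|<k$, we have

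$$\phi(p)=\phi(p',-k)+\int_{-k}^k\partial_n\phi(p',s)\,\mathbf 1_{\{p_n>s\}}\,ds.$$

The field $\phi(p',-k)e_n$ is divergence-free. Letting $k\to\infty$ proves the claim.

*Step 4. We factor a general diffeomorphism.* Let $\Phi$ be a diffeomorphism with $0<\det D\Phi\le1$, and let $K=[-k,k]^n$. Join $I$ to $\Phi$ as in Step 2, and cut off the velocity fields outside a large ball. This produces a diffeomorphism $\widetilde\Phi$ that equals $\Phi$ near $K$ and equals $I$ outside a compact set.

For a smooth function $b$ on $E^*$ with $\inf b>0$, let

$$\Psi_b(p)=\Big(p',\int_0^{p_n}b(p',s)\,ds\Big).$$

This is a diffeomorphism with Jacobian $b$. Put $b_0=\det D\widetilde\Phi$ and $b_1=1-\chi(1-\det D\Phi)$, where $\chi$ is a test function with $0\le\chi\le1$ and $\chi=1$ on $K$.

By Step 2, $\Theta=\widetilde\Phi\circ\Psi_{b_0}^{-1}$ lies in $\mathcal S_g$. Since $b_1\le1$, the velocity fields of the family $\Psi_{1-t+tb_1}$ are of the form treated in Step 3. Hence $\Psi_{b_1}\in\mathcal S_g$. On $K$ we have $\Psi_{b_0}=\Psi_{b_1}$, and so $\Phi=\Theta\circ\Psi_{b_1}$ there. Since $k$ is arbitrary, $\Phi\in\mathcal S_g$. □

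We turn to the case $\delta(g)>0$. We must show that every deformation costs volume, with constants independent of the number of factors.

**Lemma 11.** *Assume (7). There are $c_1,R_1>0$, depending only on $n,\delta,r_0$, with the following property. Let $W=\nabla f\circ\nabla\tilde h$, where $f$ is smooth and convex and $\tilde h$ is a mollification of $h$. For $z\in E^*$ and $R\ge R_1$, put*

$$m=c_1R^{1-n}\int_{B(z,R)}\operatorname{div}W.$$

*Then $|W-W(z)|\le m$ on $B(z,R/2)$. If $m<R$, then also*

$$(I+W)(B(z,R))\supset B(z+W(z),R-m).\tag{13}$$

*Proof.* In this proof, write $h$ and $F$ for $\tilde h$ and $\nabla\tilde h$. As in Lemma 3, $\operatorname{div}W\ge0$. Put $L=2\kappa+1$, and note that $L\ge8/\delta$.

*Step 1. The divergence controls the increments.* Let $r\ge r_0$ and $|q_1-q_0|\le r$. We prove that

$$|W(q_1)-W(q_0)|\le c(n,\delta)\,r^{1-n}\int_{B(q_0,2\kappa Lr)}\operatorname{div}W.\tag{14}$$

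We may assume that $v=W(q_1)-W(q_0)\ne0$. Put

$$\rho=Lr,\qquad u=D_h(\cdot,q_0),\qquad\lambda=\max_{B(q_0,2\rho)}u>0,\qquad\Omega=\{u<\lambda\}.$$

By Lemma 5(2), $\Omega\subset B(q_0,2\kappa\rho)$. Integration by parts gives

$$\lambda\int_\Omega\operatorname{div}W\ge\int_\Omega(\lambda-u)\operatorname{div}W=\int_\Omega\langle\nabla u,W-W(q_0)\rangle.\tag{15}$$

Write $x=F(p)$ and $x_i=F(q_i)$. The function $D_f(\cdot,x_0)$ is convex and nonnegative, vanishes at $x_0$, and has gradient $v$ at $x_1$. Hence the last integrand in (15) satisfies

$$\langle x-x_0,\nabla f(x)-\nabla f(x_0)\rangle\ge D_f(x,x_0)\ge\max\{0,\langle x-x_1,v\rangle\}.\tag{16}$$

Consider the sector

$$\Gamma=\big\{q_0+s\omega:\ s\ge\rho,\ |\omega|=1,\ \big|\omega-v/|v|\big|\le\delta/4\big\}.$$

For $p\in\Gamma$, we have $|p-q_1|\ge2\kappa r$, and the direction of $p-q_1$ is within $\delta/4+2/L\le\delta/2$ of $v/|v|$. Lemma 5(3) gives $|x_0-x_1|\le2\kappa|x-x_1|$. Together with Lemma 5(1), this yields

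$$\langle x-x_1,v\rangle\ge\frac\delta2|v|\,|x-x_1|\ge\frac\delta{2L}|v|\,|\nabla u(p)|.$$

On each ray of $\Gamma$, the function $u$ is at most $\lambda/2$ at $s=\rho$ and later reaches $\lambda$. Polar coordinates therefore give

$$\int_{\Gamma\cap\Omega}|\nabla u|\ge c'(n,\delta)\,\lambda\rho^{n-1},\qquad c'(n,\delta)>0.$$

Combining these estimates with (15) and (16), and cancelling $\lambda$, proves (14).

*Step 2. We estimate $W$ inside the ball.* Put $\alpha=\delta/4$, $\eta=\alpha^2/4$, $R_1=2\kappa Lr_0/\eta$, and $r=\eta R/(2\kappa L)$. Each point of $B(z,(1-\eta)R)$ is joined to $z$ along a radius by at most $\lceil2\kappa L/\eta\rceil$ steps of length at most $r$. The corresponding balls in (14) lie in $B(z,R)$. For a suitable $c_1$, we thus have

$$|W-W(z)|\le\delta m/2\quad\text{on }B(z,(1-\eta)R).\tag{17}$$

This includes the first assertion.

*Step 3. The boundary cannot move far inward.* Let $q=z+R\omega$ with $|\omega|=1$, and put $v=W(q)-W(z)$. Suppose that $\langle v,\omega\rangle<0$. Set $e=v/|v|$ and $q'=q+\alpha R(e-\alpha\omega)$. Then

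$$|q'-z|^2\le\big((1-\alpha^2)^2+\alpha^2\big)R^2\le(1-\eta)^2R^2.$$

Moreover, $|q'-q|\ge r_0$, and the direction of $q'-q$ is within $2\alpha=\delta/2$ of $e$. Let $\xi=F(q')-F(q)\ne0$. Lemma 5(1), the monotonicity of $\nabla f$, and (17) give

$$\tfrac\delta2|\xi|\,|v|\le\langle\xi,v\rangle\le\langle\xi,W(q')-W(z)\rangle\le\tfrac\delta2|\xi|\,m.$$

Thus, at every boundary point $q$, either $\langle v,\omega\rangle\ge0$ or $|v|\le m$. In both cases, $|q+tv-z|\ge R-m$ for $0\le t\le1$. Homotopy invariance of the degree, applied to $I+t(W-W(z))$, shows that the image in (13) contains the interior of the stated ball. The image is compact, so (13) follows. □

**Theorem 12.** *Let $2\le n<\infty$, and let $g$ be a strongly coercive Legendre function with $\delta(g)>0$. There are $c_2,R_2>0$ with the following property. If $\Phi\in\mathcal S_g$ is a homeomorphism, $z\in E^*$, $R\ge R_2$, and*

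$$d:=c_2R^{1-n}\big(\operatorname{vol}\Phi^{-1}(B(z,R))-\operatorname{vol}B(z,R)\big)<R/8,$$

*then*

$$|\Phi^{-1}(q)-\Phi^{-1}(z)-(q-z)|\le d\quad\text{for all }q\in B(z,R/4).\tag{18}$$

*In particular, every volume-preserving homeomorphism in $\mathcal S_g$ is a translation.*

*Proof.* Take $c_2=2^{n-1}c_1$ and $R_2=2R_1$. By Lemmas 3 and 4, it suffices to prove the estimate when

$$\Phi^{-1}=(I+W_N)\circ\cdots\circ(I+W_1),$$

where each factor is a diffeomorphism satisfying (5) and each $W_k$ is as in Lemma 11.

Let $K_k$, $z_k$, and $q_k$ be the images of $B(z,R)$, $z$, and $q$ under the first $k$ factors. Put

$$d_k=c_2R^{1-n}(\operatorname{vol}K_k-\operatorname{vol}K_0).$$

Then $0=d_0\le d_1\le\dots\le d_N=d$. We prove by induction that

$$B(z_k,R-d_k)\subset K_k,\qquad|q_k-z_k-(q-z)|\le d_k.\tag{19}$$

This is clear for $k=0$. Suppose it holds for $k-1$, and let $B'=B(z_{k-1},R-d_{k-1})$. The radius of $B'$ is at least $7R/8$, while $|q_{k-1}-z_{k-1}|\le3R/8$. So $q_{k-1}$ lies in the concentric ball of half the radius. Since $B'\subset K_{k-1}$, inequality (5) gives

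$$\int_{B'}\operatorname{div}W_k\le\operatorname{vol}K_k-\operatorname{vol}K_{k-1}.$$

Lemma 11 therefore applies to $B'$ with $m\le d_k-d_{k-1}$, and it gives (19) for $k$. The case $k=N$ is (18).

If $\Phi$ preserves volume, then $d=0$ for every $R$, so $\Phi$ is a translation. □

Both alternatives occur among familiar nonquadratic functions.

**Proposition 13.** *The following assertions hold.*

(1) *If $U\ne E$, then $\delta(g)=0$.*

(2) *If $\nabla g:E\to E^*$ is bi-Lipschitz, or if $g=|\cdot|^s$ with $1<s<\infty$, then $\delta(g)>0$.*

(3) *Let $g=\|\cdot\|^2$ for a strictly convex norm that is differentiable away from $0$. Then $\delta(g)>0$ if and only if the duality mapping $J$ is bi-Lipschitz. In particular, $\delta(g)=0$ for $\ell_s^n$ with $1<s<\infty$ and $s\ne2$.*

*Proof.* (1) The convex set $U$ lies in a half-space. So, for some unit vector $e$, the strictly increasing function $\psi(t)=\langle F(te),e\rangle$ is bounded above. Suppose that (7) holds. Apply Lemma 5(3) with $q'=0$, $q=te$, and $p=(2\kappa+1)te$. As $t\to\infty$,

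$$\psi(t)-\psi(0)\le2\kappa|F(p)-F(q)|\le\frac{2\kappa}\delta\big(\psi((2\kappa+1)t)-\psi(t)\big)\to0,$$

which is impossible.

(2) In the first case, $F$ is Lipschitz and strongly monotone. In the second, $D^2h$ has constant condition number away from $0$. Integrating along segments that avoid $0$, and then using continuity, gives (7).

(3) Sufficiency follows from (2). Conversely, $F$ is positively homogeneous of degree one, so (7) for one $r_0$ implies (7) for every $r_0>0$. For $q\ne0$, $\omega=q/|q|$, and $t>0$, we have $F(q+t\omega)-F(q)=tF(\omega)$. Use Lemma 5(3) to compare an arbitrary increment $y$ with the radial increments of lengths $|y|/(2\kappa)$ and $2\kappa|y|$. This gives

$$\frac{|F(\omega)|}{4\kappa^2}\,|y|\le|F(q+y)-F(q)|\le4\kappa^2|F(\omega)|\,|y|.$$

Thus $F=(2J)^{-1}$ is bi-Lipschitz.

For $\ell_s^n$ with $s\ne2$, one of $J$ and $J^{-1}$ is the duality mapping of $\ell_r^n$ with $1<r<2$. Its second component at $e_1+te_2$ is asymptotic to $t^{r-1}$ as $t\downarrow0$, so it is not Lipschitz. □

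## 4. Applications to Variational Inequalities

Let $(C,f)$ be admissible, and let $A:E\to E^*$ be continuous and monotone. We consider the Bregman regularization of the variational inequality in [1, Section 4]. Given $p\in E^*$, the problem is to find $x\in C\cap U\cap\operatorname{dom}f$ such that

$$\langle y-x,\ Ax+\nabla g(x)-p\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in C.\tag{20}$$

The operator $M=A+\partial(f+\iota_C)$ is maximal monotone [15]. By Lemma 3, problem (20) has a unique solution $x$, and $\nabla g(x)=Q_Mp$. We call $Q_M$ the *solution operator* of (20).

If $A$ is a gradient, then (20) is a convex minimization problem, and $Q_M$ is a single mapping of the form (2). The next theorem determines when products of these mappings suffice for every $A$.

**Theorem 14.** *Let $g$ be a strongly coercive Legendre function on a space of finite dimension $n\ge2$. The following assertions are equivalent:*

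(i) *$\delta(g)=0$;*

(ii) *$\mathcal S_g=\mathcal V$;*

(iii) *$\mathcal S_g$ contains a volume-preserving homeomorphism that is not a translation;*

(iv) *$\mathcal S_g$ contains the solution operator of (20) for every admissible pair $(C,f)$ and every continuous monotone $A$.*

*If these assertions fail, then (iv) already fails for $C=E$, $f=0$, and $A=\tau A_0$, where $A_0$ is any nonzero skew-symmetric matrix and $\tau>0$ is sufficiently small.*

*Proof.* Theorem 10 gives (i)⇒(ii). A linear shear shows that (ii)⇒(iii), and Theorem 12 gives (iii)⇒(i). Lemma 3 gives (ii)⇒(iv). It remains to prove the last statement under the assumption $\delta(g)>0$.

The solution operator $\Phi_\tau$ for $A=\tau A_0$ is a homeomorphism with inverse $I+\tau A_0F$. Fix $R\ge R_2$, let $R<R'\le2R$, and let $h_j$ be as in Lemma 3. The mapping $I+\tau A_0\nabla h_j$ has Jacobian at least $1$, and it is injective because $\nabla h_j$ is strictly monotone. The volume of the image of $B(0,R')$ under this mapping is therefore

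$$P_j(\tau)=\int_{B(0,R')}\det(I+\tau A_0D^2h_j).$$

This is a polynomial in $\tau$ of degree at most $n$. Its linear coefficient vanishes, because $\operatorname{tr}(A_0D^2h_j)=0$. For $0\le\tau\le1$, the images lie in one bounded set, independent of $j$ and $R'$. The coefficients of $P_j$ are thus uniformly bounded, and

$$P_j(\tau)\le\operatorname{vol}B(0,R')+c\tau^2\qquad(0\le\tau\le1).$$

By stability of the degree, the image contains $\Phi_\tau^{-1}(B(0,R))$ for large $j$. Letting $R'\downarrow R$ gives

$$\operatorname{vol}\Phi_\tau^{-1}(B(0,R))-\operatorname{vol}B(0,R)\le c\tau^2.$$

Since $F$ is an open mapping and $A_0\ne0$, some $q\in B(0,R/4)$ satisfies $A_0(F(q)-F(0))\ne0$. If $\Phi_\tau\in\mathcal S_g$ and $\tau$ is small, then (18) gives

$$\tau\,|A_0(F(q)-F(0))|\le c_2R^{1-n}c\,\tau^2.$$

This is false for all sufficiently small $\tau>0$. □

For the entropy, the description of $\mathcal S_g$ takes a simple form in the original variables.

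**Corollary 15.** *Let $n\ge2$, $g(x)=\sum_i(x_i\log x_i-x_i)$, and $U=(0,\infty)^n$. A diffeomorphism $T=(T_1,\dots,T_n)$ of $U$ is a locally uniform limit of finite products of the mappings $\operatorname{Proj}_C^{f,g}\circ\nabla g$ if and only if*

$$0<\det DT(x)\le\prod_{i=1}^n\frac{T_i(x)}{x_i}\quad\text{for all }x\in U.$$

*Proof.* By Proposition 13(1), $\delta(g)=0$. The mapping $\nabla g$ is the coordinatewise logarithm. Hence the Jacobian of $\nabla g\circ T\circ F$ at $\nabla g(x)$ is $\det DT(x)\prod_ix_i/T_i(x)$. Apply Theorems 6 and 10. □

**Remark 16.** These results compare with earlier work as follows.

(1) The structural theorems of [1, 2] concern one $f$-projection. Theorem 10 determines the whole closed semigroup when $\delta(g)=0$. This covers the generalized $f$-projections of [2] on $\ell_s^n$ for $n\ge2$, $1<s<\infty$, and $s\ne2$.

(2) The instability in [4] concerns the separation of nearby trajectories. Theorems 10 and 12 concern the mappings that can be produced on the whole space. By Proposition 13, the dividing line is not the one between quadratic and nonquadratic functions.

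(3) The interpolation criterion in [5] assumes that the family of vector fields is invariant under affine operations. The controllability theorem in [6] allows multiplication by arbitrary smooth functions. Both make every flow reversible. Here convexity of $f$ gives only a one-sided cone, and Theorem 14 determines exactly when reversible motions other than translations exist.

(4) When $\delta(g)>0$, we prove rigidity but do not describe all of $\mathcal S_g$. When $\delta(g)=0$, the proof gives no bound on the number of factors needed for a given accuracy.
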